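# Learning Linear Regression Models over Joins: A Short Proof by Quantiles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schleich, Olteanu, and Ciucanu showed that a least squares linear model over a fixed join query $Q$ can be learned from a database of size $N$ in time $O(N^{fhtw(Q)})$, up to logarithmic factors. Here $fhtw$ is the fractional hypertree width. We give a short, self-contained proof. With unit-cost arithmetic, it finds exact parameters deterministically in time $O(N^{fhtw(Q)}+N\log N)$.

Earlier proofs rest on a worst-case optimal join algorithm and on the fractional edge cover bound for join sizes. We replace both by one rule: if a partial tuple has $c$ copies, each table extends it by $c$ evenly spaced values from its matching rows. The running time can be read off the rule, and a telescoping product shows that no join tuple is missed. The proof uses neither entropy nor Hölder's inequality.

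## 1. INTRODUCTION

Training data is often the join of several tables, and this join can be much larger than the tables. The main theorem of Schleich, Olteanu, and Ciucanu [16, Theorem 3.3] says that linear regression need not pay for this growth. Its cost is governed by the fractional hypertree width of the query.

Their proof evaluates a system of aggregates over a factorized join, whose size bound and construction come from [15]. The shortest later proof known to us computes one join for each bag of a tree decomposition and then sums along the tree [2, 9, 1]. The summation is easy, and the difficulty lies in the bags. One must bound the number of partial results of a join, and organize a search whose total work stays within that bound. The usual tools are an entropy or Hölder argument and a worst-case optimal join algorithm.

This paper removes the need for both tools. The summation works with any short list of *candidates* that includes the projections of all join tuples onto a bag. We therefore fix the length of the list in advance and show that each join tuple, considered alone, gets a place in it.

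- We build the candidate lists from quantiles of the input columns. The construction performs no intersections, no backtracking, and no choice between tables.
- We prove it correct by a rounding estimate and a telescoping product. No bound on join sizes is assumed, and no work is amortized.
- We obtain the theorem for every fixed join query, cyclic or not, allowing duplicate rows and linearly dependent features. The only logarithm comes from sorting the input values once.

The product inequality that we use is due to Kim, Ha, Fletcher, and Han [10], who applied it to random sampling. The summation along the tree is classical. We prove both here. Our contribution is the deterministic quantile construction and the proof that it gives. Section 6 compares this proof with earlier ones.

## 2. JOINS AND THEIR WIDTH: A PRIMER

**EXAMPLE 2.1.** Consider the query
$$R(X_1,X_2)\bowtie S(X_2,X_3)\bowtie T(X_1,X_3)\bowtie U(X_3,Y).$$
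We group its variables into two bags, $\{X_1,X_2,X_3\}$ and $\{X_3,Y\}$. Placing weight $1/2$ on each of $R,S,T$ gives every variable of the first bag total weight one. Placing weight one on $U$ does the same for the second bag. Neither bag needs more than weight $3/2$, so we will learn over this join in time $O(N^{3/2})$. □

**Joins.** Let $Q$ be the natural join of $m$ tables from a database $\mathbf D$ with $N\ge2$ rows. Tables may have duplicate rows, and a table used twice is treated as two copies. We write $X\in R$ if $X$ is a variable of table $R$. Tuples take their values among those in $\mathbf D$, and $t_B$ is the restriction of a tuple $t$ to a set $B$ of variables.

For a tuple $s$, let $R[s]$ consist of the rows of $R$ that agree with $s$ on their shared variables. A tuple $t$ over all variables occurs in the join $Q(\mathbf D)$ with multiplicity $\prod_R|R[t]|$. We write $t\in Q(\mathbf D)$ if this number is positive.

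**Width [8].** A *fractional cover* of a set $B$ of variables gives each table a weight $\lambda_R\ge0$ such that
$$\sum_{R\ni X}\lambda_R\ge1\qquad\text{for every }X\in B.$$
The least total weight of such a cover is $\rho^*(B)$. A *tree decomposition* of $Q$ is a tree with a set $B_v$ of variables, called a bag, at each node $v$, such that:

1. the variables of each table lie together in some bag;
2. the nodes whose bags contain any given variable are connected.

Its width is $\max_v\rho^*(B_v)$. The least width of a tree decomposition is $fhtw(Q)$, a rational number that is at least one.

**Cost model.** As in [16], the query is fixed, so an optimal decomposition is found in constant time. Arithmetic and comparisons on data values have unit cost, as do the usual operations on integers of $O(\log N)$ bits.

We first sort the values of $\mathbf D$ and label each with its rank, in time $O(N\log N)$. After this, radix sort orders any list of $\ell$ tuples by any sequence of variables in time $O(\ell+N)$. The propositions below assume that the ranks are available.

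## 3. LEARNING REGRESSION MODELS FROM CANDIDATE LISTS

For a tuple $t$, let the features $f_1(t),\dots,f_n(t)$ and the label $f_{n+1}(t)$ be the real values of chosen variables. Put $f_0(t)=1$. We seek parameters $\theta_0,\dots,\theta_n$ that minimize
$$J(\theta)=\frac12\sum_{t\in Q(\mathbf D)}\Big(\sum_{j=0}^n\theta_jf_j(t)-f_{n+1}(t)\Big)^2,$$
where tuples are counted with multiplicity. Following [16], define the cofactors
$$\mathrm{Cofactor}[i,j]=\sum_t f_i(t)\,f_j(t)\prod_R|R[t]|\qquad(0\le i,j\le n+1),\tag{1}$$
where $t$ now runs once through every tuple over the variables of $Q$.

The objective is least exactly when the residual vector is orthogonal to every feature column, that is, when
$$\sum_{j=0}^n\mathrm{Cofactor}[i,j]\,\theta_j=\mathrm{Cofactor}[i,n+1]\qquad(0\le i\le n).\tag{2}$$
The label column has an orthogonal projection onto the span of the feature columns, so (2) is solvable even if it is singular. Gaussian elimination finds a solution in time $O(n^3)$. The difference of the two sides of (2) is $\partial J/\partial\theta_i$, so the cofactors also support the gradient descent of [16], at cost $O(n^2)$ per step.

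It remains to compute (1). We need two facts. The **first** is that candidates for a bag are cheap to list.

**PROPOSITION 3.1.** *Let $w\ge1$ be a fixed rational number and $B$ a set of variables with $\rho^*(B)\le w$. In time $O(N^w)$ we can compute a list of $O(N^w)$ tuples over $B$ that includes $t_B$ for every $t\in Q(\mathbf D)$.*

The **second** is that a product with one factor per bag is cheap to sum.

**PROPOSITION 3.2.** *Fix a tree of bags that satisfies condition 2. For each node $v$, let $g_v$ be a real function on tuples over $B_v$, given by a list of at most $\ell$ distinct tuples with their values, and zero elsewhere. Then $\sum_t\prod_v g_v(t_{B_v})$, taken over all tuples $t$ on the union of the bags, can be computed in time $O(\ell+N)$.*

Sections 4 and 5 prove these propositions. Together they give the main theorem.

**THEOREM 3.3.** *Let $Q$ be a fixed join query and $\mathbf D$ a database with $N$ rows. With unit-cost arithmetic, the cofactors and exact least squares parameters of any linear model over the variables of $Q(\mathbf D)$ can be computed deterministically in time $O(N^{fhtw(Q)}+N\log N)$.*

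*Proof.* Take a tree decomposition of width $w=fhtw(Q)$. Compute a list for each bag by Proposition 3.1 and remove its duplicates.

Fix $i$ and $j$. Start with $g_v=1$ on the list for $B_v$ and $g_v=0$ elsewhere. Each of the $m+2$ factors in (1) depends only on the variables of some bag $B_v$. Multiply it into the function $g_v$ of one such bag. For a factor $|R[t]|$, this is done by sorting $R$ and the list and merging them.

Now $\prod_vg_v(t_{B_v})$ equals the summand of (1) for every $t$. Indeed, if $t\in Q(\mathbf D)$, then all its restrictions are listed. Otherwise some $|R[t]|$ is zero and both expressions vanish. Proposition 3.2 thus gives $\mathrm{Cofactor}[i,j]$ in time $O(N^w)$. Repeat this for the constantly many pairs $i,j$ and solve (2). □

When $fhtw(Q)>1$, the bound is $O(N^{fhtw(Q)})$ with no logarithmic factor. Appendix A applies the same proof to models with basis functions.

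## 4. SPREAD: CANDIDATE LISTS FROM QUANTILES

### 4.1 Extending Tuples by Quantiles

The *$c$ quantiles* of a sorted column $a_1\le\dots\le a_h$ are the entries
$$a_{\lceil jh/c\rceil},\qquad j=1,\dots,c.$$
Repetitions are kept, and $c$ may exceed $h$. Quantiles preserve frequencies up to rounding:

> (∗) A value that fills a fraction $p$ of the column occurs at least $pc-1$ times among its $c$ quantiles.

To see this, suppose the value fills positions $b+1,\dots,b+ph$. It is selected by every integer $j$ in the interval $(bc/h,\ bc/h+pc]$. This interval lies in $(0,c]$ and has length $pc$, so it contains at least $pc-1$ integers.

The procedure in Figure 1 builds tuples over $B=\{X_1,\dots,X_k\}$, taking the variables in any order.

```
spread(variables X_1, ..., X_k; integer M)
  L_0 = M copies of the empty tuple
  for i = 1, ..., k:
    L_i = empty list
    for each distinct tuple s in L_{i-1}, having c copies:
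      for each table R containing X_i with R[s] nonempty:
        for each of the c quantiles a of column X_i in R[s]:
          append (s, a) to L_i
  return L_k
```
**Figure 1: Computing the candidate list for a bag.**

**EXAMPLE 4.1.** In Example 2.1, give every table the rows $(0,0),(0,1),(0,2),(1,0),(2,0)$, as in the skewed instance of [13]. For illustration take $M=15$, and follow the join tuple $(0,1,0,0)$ through the first bag.

- In both $R$ and $T$, the value $0$ fills $3/5$ of column $X_1$. Hence $L_1$ has $9+9=18$ copies of $(0)$.
- Among the rows matching $(0)$, the value $X_2=1$ has frequency $1/3$ in $R$ and $1/5$ in $S$. These tables put $6+4=10$ copies of $(0,1)$ into $L_2$.
- Among the rows matching $(0,1)$, the value $X_3=0$ has frequencies $1$, $1/3$, and $3/5$ in $S$, $T$, and $U$. They put $10+3+6=19$ copies of $(0,1,0)$ into $L_3$.

False candidates such as $(0,1,1)$ also appear. They contribute zero to the cofactors. □

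### 4.2 Every Join Tuple Survives

*Proof of Proposition 3.1.* Run **spread** with $M=(k+1)\lceil N^w\rceil$.

*Cost.* In round $i$, each table appends at most $|L_{i-1}|$ tuples. Every list therefore has length at most $m^kM=O(N^w)$. To carry out the round, count the copies in $L_{i-1}$ by sorting. For each $R\ni X_i$, sort $R$ and the distinct tuples $s$ by their shared variables, breaking ties in $R$ by $X_i$. One merge locates each $R[s]$ as a range of rows, and the quantiles are read off by position. The round takes time $O(N^w)$.

*Survival.* Fix $t\in Q(\mathbf D)$. Let $t_i$ be its restriction to $X_1,\dots,X_i$, and let $c_i$ be the number of copies of $t_i$ in $L_i$. Every $R[t_i]$ is nonempty, so we can define
$$q_i=\max_{R\ni X_i}\frac{|R[t_i]|}{|R[t_{i-1}]|}\in(0,1].$$
Applying (∗) to a table that attains the maximum gives $c_i\ge q_ic_{i-1}-1$. This also holds if $c_{i-1}=0$. Since $c_0=M$ and each $q_i\le1$, we get
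$$c_k\ge M\,q_1\cdots q_k-k.\tag{3}$$

For any table $R$, we have $R[t_i]=R[t_{i-1}]$ whenever $X_i\notin R$. Its ratios therefore telescope:
$$\prod_{i:\,X_i\in R}q_i\ \ge\prod_{i:\,X_i\in R}\frac{|R[t_i]|}{|R[t_{i-1}]|}=\frac{|R[t_k]|}{|R|}\ge\frac1N .$$
Take a fractional cover $\lambda$ of $B$ with total weight at most $w$. Raise the last inequality to the power $\lambda_R$ and multiply over all $R$. Each $q_i\le1$ receives a total exponent of at least one, so
$$q_1\cdots q_k\ \ge\ \prod_R\Big(\prod_{i:\,X_i\in R}q_i\Big)^{\lambda_R}\ \ge\ N^{-w}.\tag{4}$$
By (3) and (4), $c_k\ge(k+1)-k=1$. Thus $t_B$ is in the list. □

## 5. FOLD: SUMMING ALONG THE TREE

In Example 2.1, we sum the function of the bag $\{X_3,Y\}$ over $Y$, multiply the result into the function of the other bag, and add up its values. The general case repeats this step.

*Proof of Proposition 3.2.* If the tree has one node, add up its listed values. Otherwise take a leaf $v$ with neighbor $u$. By condition 2, the variables of $B_v\setminus B_u$ occur in no other bag. For a tuple $s$ over $B_v\cap B_u$, put
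$$G(s)=\sum_{r\text{ over }B_v\setminus B_u}g_v(s,r).$$
By distributivity, the required sum is unchanged if we multiply $g_u$ by $G$ and delete $v$. We do this by sorting the two lists on $B_v\cap B_u$ and merging them, in time $O(\ell+N)$. The list for $u$ does not grow, and the smaller tree still satisfies condition 2. Repeat until one node remains. □

This completes the proof of Theorem 3.3.

## 6. RELATED WORK

**Earlier proofs.** The proof in [16] uses factorized joins over d-trees [15], caching, and recurrences for constant, linear, and quadratic aggregates. Nikolic and Olteanu [14] express these recurrences as ring operations. Alternatively, each cofactor can be treated as a sum-product query [1] and evaluated by the methods of [2, 9]. We follow this second view. Section 5 is the usual elimination step, which goes back to Yannakakis [19] and the generalized distributive law [4].

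These approaches obtain the exponent from the size bound of Grohe and Marx [8] and Atserias, Grohe, and Marx [5], known as the AGM bound, and from a join algorithm that meets it [12, 18]. The recent account of Schoell and Vinall-Smeeth [17] also calls such an algorithm for each bag. The table compares Section 4 with the two simplest treatments of this step that we know.

| | Generic Join [13] | Capelli, Irwin, and Salvati [6] | Section 4 |
|---|---|---|---|
| Next value | Intersect sets at the cost of the smallest | Encode in binary, branch on bits, and backtrack | Read quantiles |
| Running time | Induction over residual queries | Count consistent prefixes and bound them by the worst-case output | A list grows by a factor of at most $m$ per round |
| Exponent $\rho^*$ | Query decomposition lemma, proved by Hölder's inequality | The AGM bound, proved separately | The product (4) |

Both earlier analyses must control a sum over all surviving partial tuples. Ours follows a single tuple, because the total is bounded by construction. The price is the factor $m^k$, which is constant for a fixed query. Appendix B shows how to avoid it.

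**Sampling.** The closest antecedent of Section 4 is the degree-based rejection sampler of Kim et al. [10]. It extends a tuple by choosing a random table and then a random matching row. Their Lemma 2 bounds a ratio of successive AGM bounds by the largest relative degree, which is our $q_i$. Multiplying their bound over the variables gives (4). Repeated sampling would collect all candidates with high probability, at the cost of a further logarithmic factor. Quantiles collect them with certainty and need no probabilistic analysis.

Replacing independent draws by evenly spaced ones is familiar from resampling in particle filters [11]. Simulating a random walk by dividing tokens evenly is the idea of the rotor-router model [7]. Pointwise lower bounds on the probability of a join tuple also underlie the PANDAExpress algorithm, which addresses more general queries and constraints; see [3].

## 7. CONCLUSIONS

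Learning a linear model over a fixed join within the fractional hypertree width bound requires only quantiles, a telescoping product, distributivity, and the normal equations. The procedure is designed for its proof. It allocates its worst-case budget even on easy inputs, and we make no claim about its practical speed.

## APPENDIX

Theorem 3.3 does not depend on either appendix.

### A. BASIS FUNCTIONS

**COROLLARY A.1.** *Fix a join query $Q$ and sets $S_0,\dots,S_n$ of its variables. Let each feature $f_j$ be a function of the variables in $S_j$ that can be evaluated in constant time. Suppose that $Q$ has a tree decomposition of width $w$ in which each $S_j$ lies in a bag. Then, in the cost model of Section 2, exact least squares parameters can be computed in time $O(N^w+N\log N)$.*

*Proof.* The proof of Theorem 3.3 uses only that each factor of (1) depends on the variables of one bag and can be evaluated on that bag's list. □

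Monomial features need no condition on the sets $S_j$, since their factors can be placed in separate bags. For them we may take $w=fhtw(Q)$.

Theorem 3.4 of [16] instead measures the width of an extended query $Q_\sigma$, which has an extra table $\pi_{S_j}(Q(\mathbf D))$ for each $j$. If these tables are supplied without duplicates and counted in $N$, then Corollary A.1 applied to $Q_\sigma$ gives the exponent $fhtw(Q_\sigma)$ stated there.

For arbitrary basis functions accessed by evaluation, the extra tables cannot be left out of $N$. Take $Q=R(X_1)\bowtie S(X_2)\bowtie U(Y)$ with $R=S=\{1,\dots,h\}$ and $U=\{1\}$, and fit $Y$ by $\theta f(X_1,X_2)$. The database has $2h+1$ rows, and $fhtw(Q_\sigma)=1$. If $f$ is identically $1$, the optimum is $\theta=1$. Changing any one value of $f$ to $2$ moves the optimum to $(h^2+1)/(h^2+3)$. An exact algorithm must therefore evaluate $f$ at all $h^2$ points.

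### B. LISTS THAT DO NOT GROW

The factor $m^k$ can be removed with the weighted inequality of arithmetic and geometric means. Assume that no table is empty. Fix a fractional cover $\lambda$ of $B$, and put $P=\prod_R|R|^{\lambda_R}$. In round $i$ of **spread**, let each $R\ni X_i$ contribute only $\lfloor\alpha_Rc\rfloor$ quantiles, where
$$\alpha_R=\lambda_R\Big/\sum_{R'\ni X_i}\lambda_{R'}\ \le\ \lambda_R.$$
These shares sum to one, so every list has length at most $M$.

Fix $t\in Q(\mathbf D)$. In round $i$, write $p_R=|R[t_i]|/|R[t_{i-1}]|$ and $\bar q_i=\sum_{R\ni X_i}\alpha_Rp_R\le1$. By (∗) and the inequality of the means,
$$c_i\ge\bar q_i\,c_{i-1}-2m\qquad\text{and}\qquad\bar q_i\ge\prod_{R\ni X_i}p_R^{\alpha_R}\ge\prod_{R\ni X_i}p_R^{\lambda_R}.$$
Telescoping as in Section 4.2 gives $\bar q_1\cdots\bar q_k\ge1/P$, and hence $c_k\ge M/P-2mk$. Lists of length $M=\lceil(2mk+1)P\rceil$ therefore suffice.

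The AGM bound follows as well. If the join has $K$ distinct projections onto $B$, then $K(M/P-2mk)\le M$ for every $M$. Letting $M$ tend to infinity gives $K\le\prod_R|R|^{\lambda_R}$.
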